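\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sensitivity analysis for the average effect on the treated\\ with two or more matched controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a sensitivity analysis for the average effect on the treated in matched observational studies that allows real-valued outcomes and arbitrary effect heterogeneity. With two or more controls per set, a closed-form function of the control responses bounds the treated individual's missing outcome in expectation under Rosenbaum's model. It gives asymptotically valid confidence limits under a fourth-moment condition. We then determine how much hidden bias $\Gamma$ any valid test based on the responses and treatment indicators can withstand, in the usual additive generative model with iid errors having four moments and with unrestricted matched-set effects. With pairs the answer is none. With two controls the optimum has a closed form, attained by our procedure, under a density condition met by exponential errors at every $\Gamma$, by Gaussian errors for $\Gamma\leq 2.75$, and by all unimodal densities for $\Gamma\leq 2$. To first order in the effect size, heterogeneity costs at most one control relative to the tilted difference in means. As the number of controls $J$ grows, and for a bounded continuous error density, the smallest detectable effect is an expectile plus an explicit term of order $1/J$, and our procedure matches both terms. For Gaussian errors and sufficiently many controls, its design sensitivity exceeds that of the conventional difference-in-means analysis, which assumes constant effects.
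\end{abstract}

\section{Introduction}

When each treated individual is matched to several controls, the controls are there to tell us what would have happened to the treated individuals without treatment. The natural estimand is the average effect on the treated. If hidden bias is present, those who took the treatment may differ from their controls both in their untreated outcomes and in how much they stood to gain. A sensitivity analysis for this estimand should allow for both differences.

Most sensitivity analyses under the model of \citet{ros87} test a sharp null hypothesis, such as that of a constant effect. With multiple controls, the conventional approach uses the separable algorithm of \citet{gas00}. The tilted approach of \citet{fog25} instead transforms the scores so that their worst-case expectation is zero. These procedures are compared through design sensitivity \citep{ros04}, the largest bias that a test can distinguish from a true effect in large samples. Design sensitivity typically improves with the number of controls \citep{ros13}. \citet{fog25} proves this for tilted $m$-statistics, and finds that skewness largely decides which approach wins. He also suggests that part of the difference reflects how the two approaches fare when effects are heterogeneous.

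Less is known once the sharp null is dropped. For binary outcomes there are sensitivity analyses for attributable effects and other composite nulls \citep{ros02,fog17,wil26}, and for general outcomes there are analyses for quantiles of the individual effects \citep{su24}. The work closest to ours concerns the average effect over all individuals in the study. \citet{fog20} handles pairs. For larger sets, \citet{fog23} shows that, within a broad class of statistics, validity under heterogeneity forces conservativeness under constant effects. His generally valid procedure tilts the difference in means at an inflated parameter that tends to $\Gamma^2$ as the sets grow. Outside of matching, \citet{yad22} bound the counterfactual mean of the treated by a conditional expectile of the control outcomes, which must be estimated as a function of the covariates. To our knowledge, no sensitivity analysis for the average effect on the treated with unrestricted real outcomes has been based on the matched design alone.

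This paper provides one, and determines how well any such analysis can perform. The starting point is to apply tilting to leave-one-out prediction errors. We seek a predictor of each individual's untreated outcome from the others in the set whose errors are tilted versions of scores with nonpositive sum. In \S\ref{sec:method} we give a family of such predictors in closed form for every $J\geq 2$, where $J$ is the number of controls, and derive confidence limits from them. A simple variant, available when $\Gamma<J$, runs the separable algorithm on the controls alone at $\Gamma(J-1)/(J-\Gamma)$. This parameter tends to $\Gamma$ as the sets grow.

In \S\ref{sec:ds} we adopt the generative model of \citet{fog25}, with iid errors and unrestricted matched-set effects, and characterize the smallest effect that any valid test of the responses can detect at a given $\Gamma$. For pairs, no effect is large enough when $\Gamma>1$. For two controls, we find the threshold exactly under a condition on the error density, and our procedure attains it. For any $J\geq 2$ and to first order in the effect size, our procedure does at least as well as the tilted difference in means does with $J-1$ controls. For large $J$ and a bounded continuous error density, it is optimal up to $o(1/J)$. With Gaussian errors it eventually has a larger design sensitivity than the conventional analysis of the difference in means. Proofs are in the appendix.

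\section{Background and review}

\subsection{Sensitivity analysis after matching}

The study has $I$ matched sets, each of $n=J+1$ individuals, exactly one of whom is treated. Individual $j$ of set $i$ has treatment indicator $Z_{ij}$, potential outcomes $y_{1ij}$ and $y_{0ij}$, and an unobserved covariate $u_{ij}\in[0,1]$. Let $\cF$ collect the potential outcomes and covariates, and let $\cZ$ be the event that each set has one treated individual. The model of \citet{ros87} holds at $\Gamma\geq 1$ if, given $\cF$ and $\cZ$, assignments are independent across sets and
\begin{align}\label{eq:model}
\varrho_{ij}:=\pr(Z_{ij}=1\mid\cF,\cZ)=\frac{\Gamma^{u_{ij}}}{\sum_{\ell=1}^n\Gamma^{u_{i\ell}}}.
\end{align}
Equivalently, $(\varrho_{i1},\ldots,\varrho_{in})$ lies in the set $\cP_\Gamma$ of probability vectors whose largest entry is at most $\Gamma$ times the smallest.

Write $X_i$ for the response of the treated individual in set $i$, and $W_i\in\R^J$ for the responses of the controls. Our estimand is the average effect on the treated,
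\begin{align*}
\tau_T=E\left\{\frac1I\sum_{i=1}^I\sum_{j=1}^n Z_{ij}(y_{1ij}-y_{0ij})\;\Big|\;\cF,\cZ\right\}
=\frac1I\sum_{i=1}^I\sum_{j=1}^n\varrho_{ij}(y_{1ij}-y_{0ij}).
\end{align*}
At $\Gamma=1$ this is the average effect over all $nI$ individuals. At $\Gamma>1$ the two can be far apart. Consider a pair with $(y_{0i1},y_{0i2})=(M,0)$, $(y_{1i1},y_{1i2})=(1,M+1)$ and $\varrho_{i1}=\Gamma/(1+\Gamma)$. The treated-minus-control difference is $1$ under either assignment, and so is the average of the two effects. The effect on the treated is $1-M(\Gamma-1)/(\Gamma+1)$.

Limits are taken along an infinite sequence of matched sets, of which the first $I$ are observed.

\begin{assumption}\label{as:moment}
The range $R_i$ of the $2n$ potential outcomes in set $i$ satisfies $\sup_I I^{-1}\sum_{i=1}^IR_i^4<\infty$.
\end{assumption}

\subsection{The separable algorithm and tilting}

For $w\in\R^m$, let $\bar w$ be its mean, $r(w)$ its range, and $S_k(w)$ the sum of the $k$ largest values of $w_\ell-\bar w$, so that $S_0=S_m=0$. Suppose one coordinate of $w$ is selected with probabilities whose ratios are at most $\Gamma$. The largest possible expectation, which the separable algorithm computes, is
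\begin{align}\label{eq:sep}
\mu_\Gamma(w)=\bar w+\max_{0\leq k\leq m}\frac{(\Gamma-1)S_k(w)}{m+(\Gamma-1)k}.
\end{align}
Define $g_\Gamma(x)=x+(\Gamma-1)x_+$, where $x_+=\max(x,0)$. Maximizing over unnormalized weights in $[1,\Gamma]$ shows that, for any scores $h_1,\ldots,h_n$,
\begin{align}\label{eq:cone}
\max_{\varrho\in\cP_\Gamma}\sum_{j=1}^n\varrho_jh_j\leq 0\quad\Longleftrightarrow\quad\sum_{j=1}^n g_\Gamma(h_j)\leq 0.
\end{align}
It follows that $\mu_\Gamma(w)$ is the root $c$ of $\sum_\ell g_\Gamma(w_\ell-c)=0$, a sample expectile \citep{new87}. This restates Proposition 1 of \citet{fog25}. Up to a constant factor, his tilted statistic applies $g_\Gamma^{-1}$ to centered scores, which makes the right side of (\ref{eq:cone}) an equality.

\section{Sensitivity analysis for the effect on the treated}\label{sec:method}

\subsection{Predicting the missing outcome}

When effects are unrestricted, the treated response is no guide to that individual's untreated outcome. We therefore predict it from the controls. Write $y_{-j}$ for $y\in\R^n$ with coordinate $j$ deleted.

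\begin{definition}\label{def:pred}
An \emph{upper predictor} at $\Gamma$ is a continuous, permutation-symmetric function $\xi:\R^J\to\R$ such that $\xi(w)-\bar w$ is unchanged when a constant is added to every coordinate, $|\xi(w)-\bar w|\leq C\{1+r(w)\}$ for some $C$, and
\begin{align}\label{eq:valid}
\sum_{j=1}^n\varrho_j\{y_j-\xi(y_{-j})\}\leq 0\qquad\text{for all }y\in\R^n,\ \varrho\in\cP_\Gamma.
\end{align}
\end{definition}

By (\ref{eq:cone}), condition (\ref{eq:valid}) says that the errors $y_j-\xi(y_{-j})$ are tilted versions of scores with nonpositive sum. If $\xi$ is an upper predictor and (\ref{eq:model}) holds, the average of the observable differences $X_i-\xi(W_i)$ has expectation at most $\tau_T$.

The obvious candidate $\mu_\Gamma(w)$ fails for $\Gamma>1$. At $y=(1,0,\ldots,0)$ and $\varrho\propto(\Gamma,1,\ldots,1)$, its expectation is only $J/(J+\Gamma-1)$ times what is required. Biased selection tends to remove a high outcome from among the controls, and the coefficients in (\ref{eq:sep}) must be enlarged to compensate. For $J\geq 2$, set $\beta_0=\beta_J=0$ and
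\begin{align}\label{eq:beta}
\beta_k=(\Gamma-1)\int_0^{1/\Gamma}(1-\Gamma s)^{k-1}(1-s)^{J-k-1}\,ds\qquad(k=1,\ldots,J-1).
\end{align}
Let $\beta_1^*=(\Gamma-1)/(J-1)$, and let $\beta_k^*=\beta_k$ for $k\geq 2$. For $b\in\R^J$, define
\begin{align}\label{eq:xib}
\xi_b(w)=\bar w+\max_{1\leq k\leq J}\max\left\{\beta_{k-1}S_{k-1}(w)+\frac{b_k}{\Gamma k},\;\;\beta_k^*S_k(w)-\frac{b_k}{n-k}\right\}.
\end{align}
Since $\beta_1\leq\beta_1^*$, the default choice $b=0$ gives
\begin{align*}
\xi_0(w)=\bar w+\max_{1\leq k\leq J-1}\beta_k^*S_k(w).
\end{align*}
This has the same form as (\ref{eq:sep}), and it is the control mean at $\Gamma=1$.

\begin{theorem}\label{thm:pred}
For $J\geq 2$, $\Gamma\geq 1$ and every $b\in\R^J$, the function $\xi_b$ is an upper predictor at $\Gamma$. For $J=1$ and $\Gamma>1$, no upper predictor exists.
\end{theorem}

To see where (\ref{eq:xib}) comes from, suppose that $k$ individuals in a set have $u_{ij}=1$ and the rest have $u_{ij}=0$. Then either $k-1$ or $k$ of the controls have $u_{ij}=1$. If we knew which controls these were, and summed over them in place of the largest ones, the two expressions in (\ref{eq:xib}) would together give an exactly unbiased prediction. The maximum covers every possible labeling.

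\begin{corollary}\label{cor:inflate}
If $1\leq\Gamma<J$ and $\Gamma'=\Gamma(J-1)/(J-\Gamma)$, then $\mu_\Gamma\leq\xi_0\leq\mu_{\Gamma'}$ on $\R^J$. In particular, $\mu_{\Gamma'}$ is an upper predictor at $\Gamma$.
\end{corollary}

\subsection{Confidence limits}

Let $\bar\Delta(b)$ be the average of $\Delta_i(b)=X_i-\xi_b(W_i)$. Let $\hat s(b)$ be the larger of their sample standard deviation and an arbitrary constant $s_0>0$, which serves only to handle degenerate sequences. With $\Phi$ the standard normal distribution function, define
\begin{align*}
L_\Gamma(b)=\bar\Delta(b)-\Phi^{-1}(1-\alpha)\,\hat s(b)/\sqrt I.
\end{align*}

\begin{theorem}\label{thm:ci}
Suppose that $J\geq 2$, $0<\alpha<1/2$, Assumption \ref{as:moment} holds, and (\ref{eq:model}) holds at $\Gamma$. Let $\hat b$ be fixed, or data-dependent with $\hat b-b^{(I)}\to 0$ in probability for some bounded nonrandom sequence $b^{(I)}$. Then
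\begin{align*}
\limsup_{I\to\infty}\pr\{L_\Gamma(\hat b)>\tau_T\mid\cF,\cZ\}\leq\alpha.
\end{align*}
\end{theorem}

One rejects $\tau_T\leq 0$ when $L_\Gamma(\hat b)>0$, and obtains upper limits by changing the sign of the outcomes. The use of between-set variability as a conservative standard error follows \citet{fog20,fog23}. Since $\bar\Delta(b)$ is concave and piecewise linear, $b$ can be tuned by a linear program, for instance on a planning sample.

\begin{remark}
The proof is unchanged if the number of controls varies across sets between two and a fixed maximum, with one vector $b$ for each size.
\end{remark}

\section{The best attainable design sensitivity}\label{sec:ds}

\subsection{Generative model for comparison}\label{sec:gen}

We evaluate power in the favorable situation of an effect and no hidden bias. As in \citet[\S4.1]{fog25}, the treated position in each set is uniformly distributed and the observed responses are
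\begin{align}\label{eq:gen}
X_i=\alpha_i+\tau+\epsilon_{i0},\qquad W_{i\ell}=\alpha_i+\epsilon_{i\ell}\quad(\ell=1,\ldots,J).
\end{align}
Here $\tau>0$ and the $\alpha_i$ are fixed matched-set effects. Throughout this section the errors are iid, independent of the treated positions, from a nondegenerate distribution $F$ with mean zero and finite fourth moment. We write $\epsilon$ and $\epsilon_0,\epsilon_1,\ldots$ for independent draws from $F$, and $\beps=(\epsilon_1,\ldots,\epsilon_J)$.

A test may be any function, possibly randomized, of the observed responses and treatment indicators. Call a sequence of tests \emph{valid at $\Gamma$} if its rejection probability has upper limit at most $\alpha$ whenever Assumption \ref{as:moment} holds, (\ref{eq:model}) holds at $\Gamma$, and $\tau_T\leq 0$ for all large $I$. Say that it \emph{detects $\tau$} if its power under (\ref{eq:gen}) tends to one for every sequence $(\alpha_i)$. The optimal design sensitivity $\tilde\Gamma_{opt}$ is the supremum of those $\Gamma$ at which some valid test detects $\tau$.

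The test based on $\xi_b$ has limiting power one if $\tau>E\xi_b(\beps)$, and zero if $\tau<E\xi_b(\beps)$. Substituting $t=\Gamma s$ in (\ref{eq:beta}) shows that $E\xi_0(\beps)$ is continuous and strictly increasing in $\Gamma$, with range $[0,\infty)$. The design sensitivity $\tilde\Gamma_0$ of the default test is therefore the unique root of $E\xi_0(\beps)=\tau$.

\subsection{A detection threshold for all tests}

Define
\begin{align*}
V_{\Gamma,J}=\inf\{E\xi(\beps):\xi\text{ is an upper predictor at }\Gamma\},
\end{align*}
with $\inf\emptyset=\infty$. This is nondecreasing in $\Gamma$. The next theorem shows that no design sensitivity is lost by restricting attention to upper predictors.

\begin{theorem}\label{thm:opt}
Fix $J\geq 1$ and $\Gamma\geq 1$, and consider the model of \S\ref{sec:gen}.
\begin{itemize}
\item[(i)] There is a test valid at $\Gamma$, not depending on $F$ or $\tau$, that detects every $\tau>V_{\Gamma,J}$.
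\item[(ii)] Let $\tau<V_{\Gamma,J}$ and $\delta>0$. For every test valid at $\Gamma$, there is a sequence $(\alpha_i)$ along which the lower limit of its power is at most $\alpha+\delta$.
\end{itemize}
Hence $\sup\{\Gamma:V_{\Gamma,J}<\tau\}\leq\tilde\Gamma_{opt}\leq\sup\{\Gamma:V_{\Gamma,J}\leq\tau\}$. In particular, for every $\tau>0$, we have $\tilde\Gamma_{opt}=1$ if $J=1$ and $\tilde\Gamma_{opt}>1$ if $J\geq 2$.
\end{theorem}

Under a sharp null, a second control improves design sensitivity by a modest amount. For the effect on the treated, it is what makes the analysis possible. The bias depends on how much untreated outcomes vary within a set, and one control cannot reveal this when the set effects are unrestricted. The conclusion for pairs does not apply if one is willing to restrict the $\alpha_i$ or to model them using covariates.

The test in part (i) is an existence result. The remaining results compare the explicit predictors (\ref{eq:xib}) with the optimum.

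\subsection{Exact solution with two controls}

Let $J=2$ and $q\geq 0$. With $b=\{(\Gamma-1)q/(\Gamma+2)\}(\Gamma,-1)$, the predictor (\ref{eq:xib}) becomes
\begin{align}\label{eq:two}
\xi_b(w)=\frac{w_1+w_2}{2}+(\Gamma-1)\left\{\frac{q}{\Gamma+2}+\frac{(|w_1-w_2|-q)_+}{2}\right\}.
\end{align}

\begin{theorem}\label{thm:two}
Let $J=2$, and suppose that the gap $G=|\epsilon_1-\epsilon_2|$ has a density $f$. Let $q$ satisfy $\pr(G\leq q)=\Gamma/(\Gamma+2)$. Then the predictor (\ref{eq:two}) gives
\begin{align}\label{eq:Vtwo}
V_{\Gamma,2}\leq E\xi_b(\beps)=\frac{\Gamma-1}{\Gamma+2}\,E(G\mid G>q).
\end{align}
Equality holds if $f$ is nonincreasing on $(0,\infty)$ and
\begin{align}\label{eq:cond}
2f(a)\geq\Gamma f(q+a)\qquad(0<a<q).
\end{align}
These conditions hold in each of the following cases:
\begin{itemize}
\item[(i)] $F$ has a unimodal density and $\Gamma\leq 2$.
\item[(ii)] $\epsilon$ or $-\epsilon$ is distributed as $\mathrm{Exp}(1)-1$, and $\Gamma$ is arbitrary. Then
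\[V_{\Gamma,2}=\frac{\Gamma-1}{\Gamma+2}\left\{1+\log\left(1+\frac\Gamma2\right)\right\}.\]
\item[(iii)] $F$ is Gaussian and $\Gamma\leq 2.75$. Then, with $\sigma^2=\var(\epsilon_1-\epsilon_2)$ and $\phi=\Phi'$,
\[V_{\Gamma,2}=\sigma(\Gamma-1)\,\phi\left\{\Phi^{-1}\left(\frac{\Gamma+1}{\Gamma+2}\right)\right\}.\]
\end{itemize}
\end{theorem}

The sample version is easy to describe. Compute the gap between the two controls in each set, and average the largest fraction $2/(\Gamma+2)$ of these gaps. Then subtract $(\Gamma-1)/(\Gamma+2)$ times this average from the difference in means. Theorem \ref{thm:ci} covers this choice whenever the sample quantile concentrates around a nonrandom sequence. The representation of a tail mean used in (\ref{eq:two}) is that of \citet{roc00}. Quantiles play a similar role in the sharp bounds of \citet{dor23} for inverse probability weighting.

\subsection{Small effects and many controls}

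Let $a_k=E|\epsilon_0-k^{-1}\sum_{\ell=1}^k\epsilon_\ell|$. By Theorem 2 of \citet{fog25}, the tilted difference in means with $k$ controls has design sensitivity $1+2\tau/a_k+o(\tau)$ as $\tau\downarrow 0$.

\begin{proposition}\label{prop:small}
For each $J\geq 2$ there is a constant $M_J$ such that, for all $\Gamma\geq 1$,
\begin{align*}
\frac{(\Gamma-1)a_J}{2\{1+(\Gamma-1)M_J\}}\leq V_{\Gamma,J}\leq E\xi_0(\beps)\leq\frac{(\Gamma-1)a_{J-1}}{2}.
\end{align*}
Consequently $\tilde\Gamma_0\geq 1+2\tau/a_{J-1}$ for every $\tau>0$, while $\tilde\Gamma_{opt}\leq 1+2\tau/a_J+O(\tau^2)$ as $\tau\downarrow 0$.
\end{proposition}

To first order in $\tau$, then, arbitrary effect heterogeneity costs at most one control.

Now fix $\Gamma>1$ and let $J$ grow. Let $e$ be the expectile of $F$ that solves $Eg_\Gamma(\epsilon-e)=0$, and put
\begin{align*}
B=1+(\Gamma-1)\{1-F(e)\},\qquad v=E\{g_\Gamma(\epsilon-e)^2\}/B^2.
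\end{align*}

\begin{theorem}\label{thm:large}
For $J\geq 2$ we have $e\leq V_{\Gamma,J}\leq E\xi_0(\beps)$, and $E\xi_0(\beps)\to e$ as $J\to\infty$. If $F$ has a bounded density $p$ that is continuous in a neighborhood of $e$, then both $V_{\Gamma,J}$ and $E\xi_0(\beps)$ equal
\begin{align}\label{eq:expansion}
e+\frac{(\Gamma-1)\,p(e)\,v}{2BJ}+o(1/J).
\end{align}
\end{theorem}

The leading term is the population bound of \citet{yad22}; see also \citet{aro13}. It presumes that the conditional distribution of the control outcomes is known. The second term is the unavoidable price of seeing only $J$ draws from it in each set. The default predictor pays that price and no more, without tuning and without knowledge of $F$.

\subsection{Comparison with the conventional and tilted approaches}

For the difference in means, the conventional design sensitivity $\tilde\Gamma_{conv}$ is the value of $\Gamma$ that solves $E\mu_\Gamma(\tau+\epsilon_0,\beps)=\tau$ \citep[\S4.2]{fog25}. Since this analysis only has to be valid under the sharp null, one might expect it always to outperform ours.

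\begin{theorem}\label{thm:conv}
Fix $\tau>0$, and suppose that $F$ is continuous with $F(\tau)<1$. As $J\to\infty$, both $\tilde\Gamma_0$ and $\tilde\Gamma_{opt}$ tend to $1+\tau/E(\epsilon-\tau)_+$. If
\begin{align}\label{eq:criterion}
E(\epsilon-\tau)_+\;E(\tau-\epsilon)_+<E(\epsilon_+)\;E(\epsilon\,\1\{\epsilon>\tau\}),
\end{align}
then $\tilde\Gamma_0>\tilde\Gamma_{conv}$ for all sufficiently large $J$. If the strict inequality is reversed, then $\tilde\Gamma_0<\tilde\Gamma_{conv}$ for all sufficiently large $J$. For Gaussian $F$, (\ref{eq:criterion}) holds at every $\tau>0$.
\end{theorem}

This comparison is decided by terms of order $1/J$, and with few controls the cost of heterogeneity can be substantial. Table \ref{tab:ds} shows it for three of the error distributions studied by \citet{fog25}. The optimal values at $J=2$ lie in the range where Theorem \ref{thm:two} is exact, so no valid test can close the gap.

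\begin{table}[ht]
\centering
\caption{Design sensitivities at $\tau/\sigma=1/2$, where $\sigma^2=\var(\epsilon_1-\epsilon_2)$. The sharp-null columns are Monte Carlo values for the difference in means from \citet[Table 1]{fog25}. The other columns are evaluated from the formulas above.}\label{tab:ds}
\medskip
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{Sharp null, $J=2$}&\multicolumn{4}{c}{Average effect on the treated}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-7}
Errors&Conv.&Tilt.&$\tilde\Gamma_{opt}$, $J=1$&$\tilde\Gamma_0$, $J=2$&$\tilde\Gamma_{opt}$, $J=2$&$J\to\infty$\\
\midrule
Normal&4.08&4.32&1&2.25&2.73&6.01\\
$\mathrm{Exp}(1)-1$&4.14&5.37&1&2.41&2.81&4.90\\
$1-\mathrm{Exp}(1)$&5.09&4.21&1&2.41&2.81&19.1\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:conv} also clarifies the role of skewness. As $J\to\infty$, the design sensitivity of the tilted difference in means tends to $1+\tau/E(-\epsilon-\tau)_+$. This limit is governed by the left tail of $F$, whereas the optimum for the effect on the treated is governed by the right tail. When $E(\epsilon-\tau)_+>E(-\epsilon-\tau)_+$, tilting eventually exceeds that optimum. The excess is evidence against the sharp null that no test can turn into evidence of an average benefit to the treated.

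\section{Discussion}

With at least two controls per set, a sensitivity analysis for the effect on the treated needs neither constant effects nor a model for the outcomes. It requires only sorting the controls and computing a $t$-statistic. In the additive model with unrestricted set effects, the results also bear on design: a second control is indispensable, and under the conditions of Theorem \ref{thm:large} further controls approach the population bound at rate $1/J$.

Several questions remain. We have no closed form for $V_{\Gamma,J}$ at fixed $J\geq 3$, or at $J=2$ when the conditions of Theorem \ref{thm:two} fail, and we do not claim that the family (\ref{eq:xib}) is exactly optimal there. The coefficient $\beta_1^*$ grows linearly in $\Gamma$, so tuning $b$ matters when $\Gamma$ is comparable to $J$. Our coverage guarantees are asymptotic in $I$, and we have not studied finite-sample power. Finally, full matching produces some sets with a single control. It would be useful to know the weakest restriction on the set effects under which such sets can contribute.

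\appendix
\begin{center}\Large Appendix\end{center}

\section{Proofs for a fixed number of controls}

\subsection{Proof of Theorem \ref{thm:pred} and Corollary \ref{cor:inflate}}

Let $J\geq 2$. We first show that
\begin{align}\label{eq:identity}
\Gamma(k-1)\beta_{k-1}+(J-k)\beta_k^*=\Gamma-1\qquad(k=1,\ldots,J).
\end{align}
For $k=1$ this is the definition of $\beta_1^*$. For $k\geq 2$, the left side is $\Gamma-1$ times the integral over $[0,1/\Gamma]$ of the derivative of $-(1-\Gamma s)^{k-1}(1-s)^{J-k}$. That integral is one.

The only requirement of Definition \ref{def:pred} that needs proof is (\ref{eq:valid}). We must show that $\sum_j\lambda_j\{y_j-\xi_b(y_{-j})\}\leq 0$ for $\lambda\in[1,\Gamma]^n$. By linearity we may take $\lambda_j=\Gamma$ on a set $H$ and $\lambda_j=1$ elsewhere. We may also assume that $k=|H|$ lies in $\{1,\ldots,J\}$, because a positive constant vector is a positive multiple of the sum of the vectors with $k=1$.

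Translate $y$ so that $\sum_jy_j=0$, and let $t=\sum_{j\in H}y_j$. Then $\bar y_{-j}=-y_j/J$, and
\begin{align}\label{eq:bias}
\sum_j\lambda_j(y_j-\bar y_{-j})=(\Gamma-1)nt/J.
\end{align}
Put $t_j=\sum_{\ell\in H\setminus\{j\}}(y_\ell-\bar y_{-j})$. For $j\in H$ we have $t_j=t-y_j+(k-1)y_j/J$ and $t_j\leq S_{k-1}(y_{-j})$. For $j\notin H$ we have $t_j=t+ky_j/J$ and $t_j\leq S_k(y_{-j})$. Summing,
\begin{align*}
\sum_{j\in H}t_j=(k-1)nt/J,\qquad\sum_{j\notin H}t_j=(J-k)nt/J.
\end{align*}
Bound $\xi_b(y_{-j})$ from below by the first expression in (\ref{eq:xib}) when $j\in H$, and by the second otherwise. The coefficients are nonnegative and the terms in $b_k$ cancel, so
\begin{align*}
\sum_j\lambda_j\{\xi_b(y_{-j})-\bar y_{-j}\}\geq\Gamma\beta_{k-1}\sum_{j\in H}t_j+\beta_k^*\sum_{j\notin H}t_j=(\Gamma-1)nt/J
\end{align*}
by (\ref{eq:identity}). Subtracting this from (\ref{eq:bias}) proves (\ref{eq:valid}).

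For $J=1$, any candidate has the form $\xi(w)=w+c$. At $y=(M,0)$ and $\varrho\propto(\Gamma,1)$, (\ref{eq:valid}) requires $c\geq M(\Gamma-1)/(\Gamma+1)$. This cannot hold for all $M$ when $\Gamma>1$.

The corollary is trivial at $\Gamma=1$, so let $\Gamma>1$. For $1\leq k\leq J-1$, set $d_k=J+(\Gamma-1)k$ and $\theta_k=\beta_k^*d_k/(\Gamma-1)$. Note that $d_k-\Gamma\geq J-1$. Bernoulli's inequality $1-\Gamma s\leq(1-s)^\Gamma$ gives
\begin{align}\label{eq:betaupper}
\beta_k\leq\beta_k^*\leq\frac{\Gamma-1}{d_k-\Gamma}\leq\frac{\Gamma-1}{J-1}.
\end{align}
The derivative of $-(1-\Gamma s)^k(1-s)^{J-k}$ is $d_k-\Gamma Js$ times the integrand in (\ref{eq:beta}). Integrating it gives, for $k\geq 2$,
\begin{align}\label{eq:theta}
\theta_k-1=\Gamma J\int_0^{1/\Gamma}s(1-\Gamma s)^{k-1}(1-s)^{J-k-1}\,ds.
\end{align}
Together with $\theta_1=1+\Gamma/(J-1)$, these facts yield
\begin{align}\label{eq:thetabound}
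1\leq\theta_k\leq 1+\Gamma/(J-1).
\end{align}
The lower bound gives $\xi_0\geq\mu_\Gamma$. For $\Gamma<J$ we have $(\Gamma-1)/(d_k-\Gamma)=(\Gamma'-1)/\{J+(\Gamma'-1)k\}$, so (\ref{eq:betaupper}) gives $\xi_0\leq\mu_{\Gamma'}$. \qed

\subsection{Proof of Theorem \ref{thm:ci}}

All probabilities are conditional on $\cF$ and $\cZ$. First take $\hat b=b^{(I)}$, and omit this argument. The $\Delta_i$ are independent, $|\Delta_i|\leq C(1+R_i)$ for a constant $C$, and $E\bar\Delta\leq\tau_T$ by Theorem \ref{thm:pred}. Let $\sigma_I^2=I^{-1}\sum_i\var(\Delta_i)$, which is bounded. By Assumption \ref{as:moment} and Chebyshev's inequality, the sample variance equals
\[
\sigma_I^2+I^{-1}\sum_i(E\Delta_i-E\bar\Delta)^2+o_p(1).
\]
It suffices to consider subsequences along which $\sigma_I\to\sigma_\infty$. Along such a subsequence, $\hat s\geq\max(\sigma_\infty,s_0)-o_p(1)$. If $\sigma_\infty>0$, Lyapunov's theorem shows that $\sqrt I(\bar\Delta-E\bar\Delta)$ converges to $N(0,\sigma_\infty^2)$. If $\sigma_\infty=0$, it tends to zero in probability. The claim follows in both cases.

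For general $\hat b$, note that $|\Delta_i(b)-\Delta_i(b')|\leq\|b-b'\|_\infty$. Thus $\hat s(\hat b)-\hat s(b^{(I)})=o_p(1)$. By Hoeffding's inequality, the process $b\mapsto\sqrt I\{\bar\Delta(b)-E\bar\Delta(b)\}$ has sub-Gaussian increments in this norm, uniformly in $I$. Dudley's entropy bound then shows that its expected oscillation over any ball of radius $\delta$ in $\R^J$ is at most a constant times $\delta$. Its values at $\hat b$ and $b^{(I)}$ therefore differ by $o_p(1)$. Since $E\bar\Delta(b)\leq\tau_T$ for every $b$, the preceding argument applies. \qed

\subsection{A duality lemma}

For $w\in\R^J$, let $[w]$ be the sorted vector of the values $w_\ell-\bar w$. A \emph{completion} is a distribution for $(y,\varrho)\in\R^n\times\cP_\Gamma$ with $E\,r(y)^4<\infty$ such that, when an index $T$ is drawn from $\varrho$, the vector $[y_{-T}]$ is distributed as $[\beps]$. Its \emph{bias} is $E(y_T-\bar y_{-T})$.

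When $J\geq 2$, deleting a middle coordinate of $y$ does not change its range. Since every $\varrho_j\geq 1/(n\Gamma)$, any nonnegative function $h$ satisfies
\begin{align}\label{eq:range}
h\{r(y)\}\leq n\Gamma\sum_j\varrho_j\,h\{r(y_{-j})\}.
\end{align}
The moment requirement on a completion is then automatic. The proof below is the standard Hahn--Banach argument for problems with prescribed marginals, with (\ref{eq:range}) supplying tightness.

\begin{lemma}\label{lem:dual}
$V_{\Gamma,J}$ is the supremum of the bias over all completions.
\end{lemma}

\begin{proof}
For $J=1$, both quantities are zero at $\Gamma=1$. Both are infinite at $\Gamma>1$, by the example $y=(M,0)$ above. Now let $J\geq 2$. Integrating (\ref{eq:valid}) shows that no completion has bias above $V_{\Gamma,J}$.

For the converse, let $\mathcal X=\{y:\sum_jy_j=0\}\times\cP_\Gamma$. Let $\mathcal E$ be the space of continuous functions on $\mathcal X$ bounded in absolute value by a multiple of $1+r(y)$, and let $\mathcal C$ be the analogous space of functions of $[w]$. For $c\in\mathcal C$ and $h\in\mathcal E$, define
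\begin{align*}
(Ac)(y,\varrho)=\sum_j\varrho_jc([y_{-j}]),\qquad\Psi(h)=\inf\{Ec([\beps]):c\in\mathcal C,\ Ac\geq h\}.
\end{align*}
Then $V_{\Gamma,J}=\Psi(h_0)$, where $h_0(y,\varrho)=\sum_j\varrho_j(y_j-\bar y_{-j})$. By (\ref{eq:range}), $\Psi<\infty$. Centered iid errors with uniform $\varrho$ form a completion, and integrating $Ac\geq h$ against it shows that $\Psi>-\infty$.

Since $\Psi$ is sublinear, the Hahn--Banach theorem gives a linear functional $\Lambda\leq\Psi$ on $\mathcal E$ with $\Lambda(h_0)=V_{\Gamma,J}$. It is positive, because $\Psi(h)\leq 0$ for $h\leq 0$. Applying $\Lambda\leq\Psi$ to $\pm Ac$ gives $\Lambda(Ac)=Ec([\beps])$. By the Riesz representation theorem, $\Lambda$ agrees on compactly supported functions with integration against a measure $\nu$.

Let $\chi_M=\min\{1,(r-M)_+\}$. If $|h|\leq C(1+r)$, positivity and (\ref{eq:range}) give
\begin{align*}
|\Lambda(h\chi_M)|\leq Cn\Gamma\,E\left[\{1+r(\beps)\}\1\{r(\beps)>M\}\right]\to 0\qquad(M\to\infty).
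\end{align*}
The function $h(1-\chi_M)$ has compact support. Monotone convergence therefore yields $\Lambda(h)=\int h\,d\nu$ for $h\geq 0$, and hence for all $h\in\mathcal E$. Taking $h=Ac$ shows that $\nu$ is a probability measure and a completion. Taking $h=h_0$ shows that its bias is $V_{\Gamma,J}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

(i) We may assume that upper predictors exist. For each positive integer $C$, the upper predictors with growth constant $C$ form a separable metric space under locally uniform convergence. Take a countable dense subset for each $C$, and list their union as $\xi^{(1)},\xi^{(2)},\ldots$, with growth constants $C_m\geq 1$. By dominated convergence, $\inf_mE\xi^{(m)}(\beps)=V_{\Gamma,J}$ for every $F$. Reject if
\begin{align*}
\frac1I\sum_{i=1}^I\{X_i-\xi^{(m)}(W_i)\}>mC_mI^{-1/4}\quad\text{for some }m.
\end{align*}
Under the null, the $m$th average has nonpositive mean and variance $O(C_m^2/I)$, uniformly in $m$. By Chebyshev's inequality, the rejection probability is $O(I^{-1/2}\sum_mm^{-2})$, which tends to zero. Under (\ref{eq:gen}), the summands are iid and free of $\alpha_i$. If $\tau>V_{\Gamma,J}$, they have positive mean for some $m$, so the power tends to one.

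(ii) We construct null populations that reproduce the within-set contrasts of (\ref{eq:gen}). As in the Hunt--Stein argument, we then hide the locations with diffuse set effects.

By Lemma \ref{lem:dual}, there is a completion with bias above $\tau$. After centering $y$ and permuting the indices at random, we may assume it is exchangeable. Let $Q(\cdot\mid[\beps])$ be the conditional distribution of $\tau+\epsilon_0-J^{-1}\sum_{\ell=1}^J\epsilon_\ell$ given $[\beps]$. Independently for each set, draw $(y,\varrho)$ from the completion and draw $D_j$ from $Q(\cdot\mid[y_{-j}])$ for each $j$. Let the assignment probabilities be $\varrho$, and set
\begin{align*}
y_{0ij}=\alpha_i+y_j,\qquad y_{1ij}=\alpha_i+\bar y_{-j}+D_j.
\end{align*}
The variable $D_T$ has mean $\tau$ and a finite fourth moment, and $ED_j^4\leq n\Gamma\,ED_T^4$. By the strong law, Assumption \ref{as:moment} holds almost surely, and
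\[
\tau_T\to ED_T-E(y_T-\bar y_{-T})<0\quad\text{almost surely}.
\]
Neither statement depends on the $\alpha_i$.

The data from set $i$ are equivalent to $(\bar W_i,O_i)$, where $O_i$ consists of the treated position, the centered control responses, and $X_i-\bar W_i$. By construction and exchangeability, $O_i$ has the same distribution here as under (\ref{eq:gen}). In both models, $\bar W_i-\alpha_i$ has a finite absolute mean, at most $C$ say.

In both models, now draw the $\alpha_i$ independently and uniformly from $[-K_i,K_i]$. The distribution of $(\bar W_i,O_i)$ is then within total variation distance $C/(2K_i)$ of the product of this uniform distribution and the distribution of $O_i$. Choose the $K_i$ so that $\sum_iC/K_i\leq\delta/2$. The two distributions of the entire data sequence then differ by at most $\delta/2$.

By validity and the reverse Fatou lemma, the rejection probability averaged over the null populations has upper limit at most $\alpha$. So the power under (\ref{eq:gen}), averaged over $(\alpha_i)$, has upper limit at most $\alpha+\delta/2$. By Fatou's lemma, some sequence $(\alpha_i)$ has the stated property.

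The final claims follow from (i), (ii) and Theorem \ref{thm:pred}, since $E\xi_0(\beps)\to 0$ as $\Gamma\downarrow 1$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Put $c=(\Gamma-1)q/(\Gamma+2)$ and $x=\{(\Gamma-1)|w_1-w_2|-\Gamma c\}/2$. With $b=(\Gamma c,-c)$, the four expressions in (\ref{eq:xib}) are
\[
c,\qquad x,\qquad x/\Gamma+(1-1/\Gamma)c/2,\qquad -c.
\]
Their maximum is $\max(c,x)$, which gives (\ref{eq:two}). Taking expectations and using $\pr(G>q)=2/(\Gamma+2)$ gives (\ref{eq:Vtwo}).

For equality, suppose we can find $(G_1,G_2)$ such that each is distributed as $G$ given $G>q$, while $|G_1-G_2|$ is distributed as $G$ given $G\leq q$. Take $y=(0,-G_1,-G_2)$ and $\varrho=(\Gamma,1,1)/(\Gamma+2)$. The gap between the controls is then distributed as $G$, so this is a completion. Its bias is $\{(\Gamma-1)/(\Gamma+2)\}E(G_1+G_2)/2$, which is the right side of (\ref{eq:Vtwo}). By Lemma \ref{lem:dual}, it remains only to construct $(G_1,G_2)$. This is a coupling problem of the kind studied as joint mixability \citep{wan16}, and we solve it directly.

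For $0\leq a<q$, let $A_1(a)=\pr(a<G\leq q)>0$ and $A_2(a)=\pr(G>q+a)$. The function $\Gamma A_2-2A_1$ vanishes at zero and is nondecreasing by (\ref{eq:cond}). Thus $\Gamma A_2\geq 2A_1>0$, and
\[
f(a)A_2(a)\geq(\Gamma/2)f(q+a)A_2(a)\geq f(q+a)A_1(a).
\]
It follows that $A_1/A_2$ is nonincreasing. So there is a random variable $M\in(0,q]$ with
\begin{align}\label{eq:cap}
\pr(M>a)=\frac{2A_1(a)}{\Gamma A_2(a)}=\frac{\pr(G>a\mid G\leq q)}{\pr(G>q+a\mid G>q)}\qquad(0\leq a<q).
\end{align}
Since $f$ is nonincreasing, the distribution of $G-q$ given $G>q$ is a mixture of uniform distributions on intervals $[0,K]$, by Khinchine's representation. Take $K$ independent of $M$, and put $s=\min(M,K)$.

Given $(M,K)$, draw $(G_1-q,G_2-q)$ uniformly from the perimeter of the possibly degenerate rectangle with vertices
\[
(s,0),\quad(K,K-s),\quad(K-s,K),\quad(0,s).
\]
All sides have slope $\pm 1$, so each coordinate is uniform on $[0,K]$. This gives the required marginals. On the sides of slope $1$ we have $|G_1-G_2|=s$. The other two sides have total probability $s/K$, and on them $|G_1-G_2|$ is uniform on $[0,s]$. Therefore
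\begin{align*}
\pr(|G_1-G_2|>a)=\pr(M>a)\,E(1-a/K)_+=\pr(M>a)\,\pr(G>q+a\mid G>q).
\end{align*}
By (\ref{eq:cap}), this is $\pr(G>a\mid G\leq q)$, as required.

We finish with the three cases.

(i) If $F$ has a unimodal density $p$, then $f(a)=2\int p(x)p(x+a)\,dx$. Writing each factor as an integral of indicators of the nested intervals $\{p>t\}$ shows that $f$ is nonincreasing. Then (\ref{eq:cond}) holds for $\Gamma\leq 2$.

(ii) Here $G$ is standard exponential. Thus $f(a)/f(q+a)=\exp(q)=1+\Gamma/2$, and $E(G\mid G>q)=1+q$.

(iii) Here $G/\sigma$ is half-normal, and $z=q/\sigma=\Phi^{-1}\{(\Gamma+1)/(\Gamma+2)\}$. The tail mean is $\sigma(\Gamma+2)\phi(z)$. The ratio $f(a)/f(q+a)$ is smallest at $a=0$, so (\ref{eq:cond}) reduces to $\exp(z^2/2)\geq\Gamma/2$. This is equivalent to
\[
\frac{\phi(0)}{\Phi(z)-1/2}\geq\frac{\phi(z)}{1-\Phi(z)}.
\]
The left side decreases in $z$ and the right side increases, so it suffices to check $\Gamma=2.75$. There $\Phi(z)=15/19>\Phi(0.8)$, and $\exp(0.32)>1.377>\Gamma/2$. \qed

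\subsection{Proof of Proposition \ref{prop:small}}

The following lemma supplies the lower bound here and in Theorem \ref{thm:large}.

\begin{lemma}\label{lem:kernel}
Let $\omega(x,w)$ be positive, bounded, measurable and symmetric in $w\in\R^J$. Suppose that $E\omega(\epsilon,w)=1$ for all $w$, and that $\omega(y_j,y_{-j})\leq\Gamma\omega(y_\ell,y_{-\ell})$ for all $y,j,\ell$. Then $V_{\Gamma,J}\geq E\{\epsilon_0\,\omega(\epsilon_0,\beps)\}$.
\end{lemma}

\begin{proof}
For any upper predictor, (\ref{eq:valid}) gives $\sum_j\omega(y_j,y_{-j})\{y_j-\xi(y_{-j})\}\leq 0$. When the coordinates of $y$ are iid from $F$, each summand has expectation $E\{\epsilon_0\,\omega(\epsilon_0,\beps)\}-E\xi(\beps)$.
\end{proof}

For the upper bound, (\ref{eq:betaupper}) gives $\xi_0(w)\leq\bar w+(\Gamma-1)\sum_\ell(w_\ell-\bar w)_+/(J-1)$. At $w=\beps$, the sum has expectation $(J-1)a_{J-1}/2$.

For the lower bound, use the Hoeffding decomposition $1-F(\bar w)=\sum_{H\subseteq\{1,\ldots,J\}}h_{|H|}(w_H)$. Each $h_k$ is symmetric and bounded by $2^k$, and for $k\geq 1$ it integrates to zero against $F$ in each argument. Define
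\[
s(y)=-\sum_{H\subsetneq\{1,\ldots,n\}}h_{|H|}(y_H).
\]
This is symmetric in all $n$ arguments, is bounded by a constant $M_J$, and satisfies $Es(\epsilon,w)=-\{1-F(\bar w)\}$. Put
\[
\omega(x,w)=1+t\left[\1\{x>\bar w\}+s(x,w)\right],\qquad t=\frac{\Gamma-1}{1+(\Gamma-1)M_J}.
\]
Then $E\omega(\epsilon,w)=1$, and the ratios in Lemma \ref{lem:kernel} are at most $1+t/(1-tM_J)=\Gamma$.

Let $D=\epsilon_0-J^{-1}\sum_{\ell=1}^J\epsilon_\ell$. We have $E(\epsilon_\ell\,\omega)=0$ for $\ell\geq 1$, and $E(Ds)=0$ by symmetry. Hence $E(\epsilon_0\,\omega)=E(D\omega)=tE(D_+)=ta_J/2$. The statements about design sensitivity now follow from Theorem \ref{thm:opt}. \qed

\section{Proofs for many controls}

Write $\hat\mu=\mu_\Gamma(\beps)$, and let $F_J$ be the empirical distribution function of $\beps$. Put $\bar g=J^{-1}\sum_\ell g_\Gamma(\epsilon_\ell-e)$. Since $g_\Gamma$ has slope at least one,
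\begin{align}\label{eq:slope}
|\hat\mu-e|\leq|\bar g|.
\end{align}

\subsection{Two expansions}

\begin{lemma}\label{lem:correction}
If $F$ is continuous, then $JE\{\xi_0(\beps)-\hat\mu\}\to\Gamma e/B^2$. The same limit holds when $\xi_0$ and $\hat\mu$ are computed at parameters $\Gamma_J\to\Gamma>1$.
\end{lemma}

\begin{proof}
Let $m_k=(\Gamma_J-1)S_k(\beps)/d_k$, with $d_k$ and $\theta_k$ evaluated at $\Gamma_J$. Let $k'$ maximize $m_k$, and let $k''$ maximize $\theta_km_k$. Then
\begin{align}\label{eq:sandwich}
(\theta_{k'}-1)m_{k'}\leq\xi_0(\beps)-\hat\mu\leq(\theta_{k''}-1)m_{k''}.
\end{align}
Empirical quantile functions converge in $L^1$ almost surely. Hence $\max_k|m_k-m(k/J)|\to 0$ almost surely, where
\[
m(t)=\frac{(\Gamma-1)\int_0^tF^{-1}(1-s)\,ds}{1+(\Gamma-1)t}.
\]
The numerator minus $e$ times the denominator vanishes at $t^*=1-F(e)\in(0,1)$. Its almost-everywhere derivative, $(\Gamma-1)\{F^{-1}(1-t)-e\}$, is positive before $t^*$ and negative after. So the continuous function $m$ attains its maximum $e$ only at $t^*$. By (\ref{eq:thetabound}), both $k'/J$ and $k''/J$ tend to $t^*$, and both $m_{k'}$ and $m_{k''}$ tend to $e$.

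If $k/J\to t^*$, substituting $s=z/J$ in (\ref{eq:theta}) and using dominated convergence gives
\[
J(\theta_k-1)\to\Gamma\int_0^\infty z\exp(-Bz)\,dz=\Gamma/B^2.
\]
Thus $J\{\xi_0(\beps)-\hat\mu\}\to\Gamma e/B^2$ almost surely. By (\ref{eq:thetabound}) and (\ref{eq:sandwich}), this quantity is bounded by a constant times $J^{-1}\sum_\ell|\epsilon_\ell|$, so it is uniformly integrable.
\end{proof}

\begin{lemma}\label{lem:expectile}
If $F$ has a bounded density $p$ that is continuous at $e$, then
\[
J(E\hat\mu-e)\to-\frac{\Gamma e}{B^2}+\frac{(\Gamma-1)p(e)v}{2B}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\hat\mu-e$ and $B_J=1+(\Gamma-1)\{1-F_J(e)\}$. Define the convex function
\[
Q_J(t)=\frac1J\sum_{\ell=1}^J\left[(\epsilon_\ell-e-t)_+-(\epsilon_\ell-e)_++t\1\{\epsilon_\ell>e\}\right].
\]
The equation $\sum_\ell g_\Gamma(\epsilon_\ell-\hat\mu)=0$ can be written as
\begin{align}\label{eq:exact}
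B\delta=\bar g-(B_J-B)\delta+(\Gamma-1)Q_J(\delta).
\end{align}
Each summand of $Q_J(t)$ lies between zero and $|t|\1\{|\epsilon_\ell-e|\leq|t|\}$, and has mean $p(e)t^2/2+o(t^2)$. Hence $JQ_J(t/\sqrt J)\to p(e)t^2/2$ in $L^2$ for each $t$. By convexity, the convergence is uniform on compact sets, in probability. Also,
\[
0\leq Q_J(\delta)\leq 2\|p\|_\infty\delta^2+2|\delta|\,\|F_J-F\|_\infty.
\]
By (\ref{eq:slope}), the fourth moment of $F$ and the Dvoretzky--Kiefer--Wolfowitz inequality, both $JQ_J(\delta)$ and $J(B_J-B)\delta$ are bounded in $L^2$.

Equation (\ref{eq:exact}) now gives $\sqrt J\delta=\sqrt J\bar g/B+o_p(1)$. So $\sqrt J(\delta,B_J-B)$ is asymptotically normal with mean zero. The first coordinate has limiting variance $v$. The limiting covariance is $(\Gamma-1)\Gamma E(\epsilon-e)_+/B=\Gamma e/B$, because $e=(\Gamma-1)E(\epsilon-e)_+$. By uniform integrability,
\[
JEQ_J(\delta)\to p(e)v/2,\qquad JE\{(B_J-B)\delta\}\to\Gamma e/B.
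\]
Taking expectations in (\ref{eq:exact}) and using $E\bar g=0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

By (\ref{eq:thetabound}) and (\ref{eq:slope}), $E\xi_0(\beps)\to e$. Under the density condition, adding Lemmas \ref{lem:correction} and \ref{lem:expectile} shows that $E\xi_0(\beps)$ has the expansion (\ref{eq:expansion}). It remains to bound $V_{\Gamma,J}$ from below.

Measure outcomes from $e$, writing $U=\epsilon-e$, and let $\lambda(x,t)=1+(\Gamma-1)\1\{x>t\}$. In these coordinates, Lemma \ref{lem:kernel} gives $V_{\Gamma,J}\geq e+E(U\omega)$. The choice $\omega(x,w)=\lambda(x,0)/B$ gives $V_{\Gamma,J}\geq e$. To obtain the next term, we let the threshold depend symmetrically on all $n$ outcomes.

Fix $\eta>0$ such that $p$ is continuous on $[e-\eta,e+\eta]$. Fix a bounded measurable $h$ with $Eh(U)=0$ and $h=0$ on $[-\eta,\eta]$. Define
\[
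t(s)=\eta\tanh(s/\eta),\qquad A(s)=1/E\lambda\{U,t(s)\}.
\]
Then $1/\Gamma\leq A\leq 1$ and $A(0)=1/B$. The derivative $A'$ is bounded and uniformly continuous, with $A'(0)=(\Gamma-1)p(e)/B^2$. For $w\in\R^J$, put $s=s(w)=J^{-1}\sum_\ell h(w_\ell)$, and define
\[
\kappa(x,w)=\lambda\bigl\{x,t\bigl(s+h(x)/J\bigr)\bigr\}\,A\bigl(s+h(x)/J\bigr).
\]
The quantity $s+h(x)/J$ is symmetric in all $n$ arguments. Hence $\kappa(y_j,y_{-j})\leq\Gamma\kappa(y_\ell,y_{-\ell})$ for all $y,j,\ell$.

We next normalize $\kappa$. If $|x|\leq\eta$, then $h(x)=0$. If $|x|>\eta$, then $\lambda(x,t)=\lambda(x,0)$ for all $|t|<\eta$. Therefore, uniformly in $(x,w)$,
\begin{align}\label{eq:kappa}
\kappa(x,w)=\lambda\{x,t(s)\}A(s)+\lambda(x,0)h(x)A'(s)/J+o(1/J).
\end{align}
In particular, uniformly in $w$,
\[
N(w):=E\kappa(U,w)=1+E\{\lambda(U,0)h(U)\}A'(s)/J+o(1/J).
\]
Since $s(y_{-j})-s(y_{-\ell})=O(1/J)$ and $A'$ is uniformly continuous, $N(y_{-j})/N(y_{-\ell})=1+o(1/J)$ uniformly. The function $\omega_0=\kappa/N$ takes values in $[\Gamma^{-2},\Gamma^2]$. It therefore satisfies
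\[
\omega_0(y_j,y_{-j})-\Gamma\omega_0(y_\ell,y_{-\ell})\leq(\Gamma-1)\delta_J
\]
for constants $0\leq\delta_J=o(1/J)$. For large $J$, the function $\omega=(1-\delta_J)\omega_0+\delta_J$ meets every condition of Lemma \ref{lem:kernel}.

Now let $w$ consist of $J$ copies of $U$, independent of each other and of $U$. Since $Eg_\Gamma(U)=0$, we have $E\{U\lambda(U,t)\}=-(\Gamma-1)\int_0^txp(e+x)\,dx$. So we may write $A(s)E[U\lambda\{U,t(s)\}]=s^2\zeta(s)$ for fixed $s$, where $\zeta$ is bounded and continuous with $\zeta(0)=-(\Gamma-1)p(e)/(2B)$. By (\ref{eq:kappa}),
\[
J(V_{\Gamma,J}-e)\geq E\left[\frac{Js^2\zeta(s)+A'(s)E\{g_\Gamma(U)h(U)\}}{N(w)}\right]+o(1).
\]
Here $N\to 1$ uniformly and $s\to 0$ in probability, while $Js^2$ is uniformly integrable with mean $E\{h(U)^2\}$. Thus
\[
\liminf_{J\to\infty}J(V_{\Gamma,J}-e)\geq(\Gamma-1)p(e)\left[\frac{E\{g_\Gamma(U)h(U)\}}{B^2}-\frac{E\{h(U)^2\}}{2B}\right].
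\]
Finally, take $h(x)=\{g_\Gamma(x)/B-c_\eta\}\1\{\eta<|x|<1/\eta\}$, with $c_\eta$ chosen so that $Eh(U)=0$. As $\eta\downarrow 0$, we have $c_\eta\to 0$ and $h(U)\to g_\Gamma(U)/B$ in $L^2$. The right side tends to $(\Gamma-1)p(e)v/(2B)$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

The expectile satisfies $\Gamma=1+e/E(\epsilon-e)_+$, so it is strictly increasing in $\Gamma$. Put $P=E(\epsilon-\tau)_+>0$, and fix $\Gamma=1+\tau/P$, at which $e=\tau$. The first part of Theorem \ref{thm:large}, monotonicity in the sensitivity parameter, and Theorem \ref{thm:opt} show that $\tilde\Gamma_0$ and $\tilde\Gamma_{opt}$ tend to this $\Gamma$.

Compute $\xi_0$, $\hat\mu$ and $\hat\mu^+=\mu_{\Gamma_J}(\tau+\epsilon_0,\beps)$ at $\Gamma_J=\tilde\Gamma_0$, so that $E\xi_0(\beps)=\tau$. Subtracting the equations that define $\hat\mu$ and $\hat\mu^+$ gives
\[
J(\hat\mu^+-\hat\mu)=g_{\Gamma_J}(\tau+\epsilon_0-\hat\mu^+)/\tilde B_J,
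\]
where $\tilde B_J\geq 1$ is the average of $1+(\Gamma_J-1)\{1-F_J(c)\}$ over $c$ between $\hat\mu$ and $\hat\mu^+$. Since $\hat\mu^+$ lies between $\hat\mu$ and $\tau+\epsilon_0$, the right side is at most $\Gamma_J|\tau+\epsilon_0-\hat\mu|$ in absolute value. It is therefore bounded in $L^2$.

As in (\ref{eq:slope}), $\hat\mu\to\tau$ in probability. It follows that $\hat\mu^+\to\tau$ and $\tilde B_J\to B$ in probability. Hence
\[
JE(\hat\mu^+-\hat\mu)\to Eg_\Gamma(\epsilon)/B=(\Gamma-1)E(\epsilon_+)/B.
\]
Combine this with Lemma \ref{lem:correction}, and use $\Gamma P=E(\tau-\epsilon)_+$ and $BP=E(\epsilon\,\1\{\epsilon>\tau\})$. We obtain
\begin{align*}
J(\tau-E\hat\mu^+)\to\frac{\Gamma\tau}{B^2}-\frac{(\Gamma-1)E(\epsilon_+)}{B}
=\frac{\tau}{(BP)^2}\bigl[P\,E(\tau-\epsilon)_+-E(\epsilon_+)E(\epsilon\,\1\{\epsilon>\tau\})\bigr].
\end{align*}
The expectation $E\hat\mu^+$ is continuous and increasing in the sensitivity parameter. A negative limit thus gives $\tilde\Gamma_{conv}<\tilde\Gamma_0$ for large $J$, and a positive limit gives the reverse.

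For the Gaussian case, rescale so that $\var(\epsilon)=1$. Let $N_1=(\epsilon_1+\epsilon_2)/\sqrt2$ and $N_2=(\epsilon_2-\epsilon_1)/\sqrt2+\sqrt2\tau$, which are independent. Then
\[
(\epsilon_1-\tau)_+(\epsilon_2+\tau)_+=\tfrac12(N_1^2-N_2^2)\1\{N_1>|N_2|\}.
\]
The left side of (\ref{eq:criterion}) is therefore $Ek(N_2)$, where
\[
k(x)=\int_{|x|}^\infty\frac{u^2-x^2}{2}\phi(u)\,du=\phi(x)\int_0^\infty\frac{z\exp(-z)}{\sqrt{x^2+2z}}\,dz.
\]
The right side is $\phi(0)\phi(\tau)=\sqrt2\phi(0)E\phi(N_2)$. With $d(x)=\sqrt2\phi(0)\phi(x)-k(x)$, the right side minus the left is
\[
\exp(-\tau^2)\int d(x)\cosh(\sqrt2\tau x)\phi(x)\,dx.
\]
The two sides agree at $\tau=0$, so $\int d(x)\phi(x)\,dx=0$. The ratio $d/\phi$ is strictly increasing in $|x|$. Thus, for some $x_0>0$, the function $d$ is negative when $|x|<x_0$ and positive when $|x|>x_0$. For $\tau>0$, the integral equals
\[
\int d(x)\{\cosh(\sqrt2\tau x)-\cosh(\sqrt2\tau x_0)\}\phi(x)\,dx>0.
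\]
This proves (\ref{eq:criterion}). \qed

\end{document}
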